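\documentclass[10pt,aps,pre,amsmath,amsfonts,amssymb,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\def\de{\mathrm{d}}

\begin{document}

\title{Worst-case target shapes in the mean field model of confluent tissues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Urbani's mean field model of a confluent tissue, $M\simeq\alpha N$ Gaussian random functions on the sphere of $\R^N$ are required to take prescribed target values. Its rigidity transition has been studied for targets that do not depend on these functions. We ask whether targets chosen after the functions are known can make the system rigid at a smaller root mean square amplitude.

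For $0<\alpha<1$ and every polynomial covariance $g$ with $g(0)=0$, we prove that they can if and only if $g'(0)>0$. Here thresholds are defined by the vanishing of the ground state energy density as $N\to\infty$. If $g'(0)=0$, the uniform target has asymptotically the largest ground state energy among all targets of its amplitude. If the constraints are moreover homogeneous, then with high probability all targets at a fixed distance below the threshold are attained exactly. If $g'(0)>0$, the ratio of the worst-case threshold to the usual one is at most $\sqrt{1-\sqrt\alpha\,g'(0)/g'(1)}$.

Local minima behave differently. For $g(q)=q^2/2$, the smallest amplitude at which some target produces a local minimum of positive energy converges to $\sqrt{1/\alpha-1}$, which lies strictly inside the satisfiable phase.
\end{abstract}

\maketitle

\section{Introduction}

Vertex and Voronoi models describe a confluent tissue as a tessellation whose cells pay an energy when their area and perimeter differ from target values. Varying the targets drives a rigidity transition between a liquid, where every cell meets its targets, and a solid, where the cells fail to do so \cite{Bi}. Urbani \cite{U} proposed a soluble model of this transition. The geometric quantities are replaced by independent Gaussian functions on a high dimensional sphere, all with the same target $p_0$. Rigidity then sets in at the satisfiability (SAT/UNSAT) transition of a continuous constraint satisfaction problem (CCSP).

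Cells need not share one target, and in vertex models heterogeneous targets promote rigidity \cite{Li}. For the mean field model, an appendix of \cite{U} shows that independent Gaussian targets of variance $p_0^2$ give the same phase diagram as the uniform target. Indeed, by rotation invariance, a target vector that is independent of the constraints matters only through its root mean square amplitude.

This equivalence concerns one target at a time. The targets of a given amplitude form a sphere of dimension $M-1$, and in a given sample an exponentially small fraction of them could be much harder than the rest. We therefore ask: \emph{is the liquid phase satisfiable for all patterns of target shapes at once?}

The answer depends on a single coefficient. If the constraints have a linear term, however weak, some targets become unsatisfiable strictly before the uniform one. If they have none, all targets remain satisfiable up to the usual threshold. The proof does not require the value of this threshold or any assumption on replica symmetry breaking. For the quadratic model, on which \cite{U} focuses, we also show that a well chosen target creates a metastable solid inside the liquid phase, and we find the exact amplitude at which this becomes possible.

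Section~\ref{sec:model} defines the problem, states the results and compares them with earlier work. Section~\ref{sec:sol} contains the proofs, except for two random matrix lemmas that are proved in the appendices.

\section{The CCSP with arbitrary target shapes}\label{sec:model}

\subsection{The model}

Let $\Sph$ be the unit sphere of $\R^N$, with uniform probability measure $\sigma$. Throughout, $N\to\infty$ with $M/N\to\alpha\in(0,1)$, and ``whp'' means with probability tending to one. Fix a nonzero polynomial $g(q)=\sum_{k\geq1}g_kq^k$ with $g_k\geq0$, and put
\beq
\varphi(x)=\big(\sqrt{g_k}\,x^{\otimes k}\big)_{1\le k\le\deg g}\:,\qquad h(x)=\frac1{\sqrt M}\,J\varphi(x)\in\R^M\:,
\eeq
where $J$ is a matrix of independent standard Gaussians. Since $\varphi(x)\cdot\varphi(y)=g(x\cdot y)$, the functions $\sqrt M h_\mu$ are independent with covariance $g(x\cdot y)$. They are the constraints of \cite{U}, with the sphere rescaled to unit radius.\footnote{We use the definition of the model by its covariance. The explicit sums in \cite{U} omit the terms with repeated indices, which we keep.}

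We collect the targets $p_0^\mu$ in the vector $p=(p_0^\mu)_{\mu\le M}/\sqrt M$, so that the Euclidean norm $|p|$ is their root mean square amplitude. The uniform target is $p_0u$, with $u=(1,\ldots,1)/\sqrt M$. The energy per constraint and the smallest residual are
\beq
H_p(x)=\tfrac12|h(x)-p|^2\:,\qquad F(p)=\min_{x\in\Sph}|h(x)-p|\:.
\eeq
We call $p$ \emph{exactly satisfiable} if $F(p)=0$. A \emph{trap} is a local minimizer of $H_p$ on $\Sph$ with $H_p>0$. The thermodynamic threshold and its worst-case counterpart are
\beq
p^*=\sup\big\{r\geq0:\ F(ru)\to0\big\}\:,\qquad
p^\dagger=\sup\Big\{r\geq0:\ \max_{|p|\le r}F(p)\to0\Big\}\:,
\eeq
where the limits are in probability. We check below that $0\le p^\dagger\le p^*<\infty$.

\subsection{Main results}

\begin{theorem}\label{th1}
We have $p^\dagger=p^*$ if and only if $g'(0)=0$. More precisely:
\begin{enumerate}
\item[(a)] If $g'(0)=0$, then for every $R>0$,
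\beq
\sup_{0\le r\le R}\Big[\max_{|p|\le r}F(p)-F(ru)\Big]\to0\quad\text{in probability}.
\label{worst}
\eeq
\item[(b)] If $g'(0)>0$, then $p^*\geq\sqrt{g'(0)(1/\alpha-1)}>0$ and
\beq
p^\dagger\le p^*\sqrt{1-\sqrt\alpha\,\frac{g'(0)}{g'(1)}}\:.
\label{gap}
\eeq
\end{enumerate}
\end{theorem}

Eq.~\eqref{worst} holds in the solid phase as well as in the liquid. For homogeneous constraints we can pass from vanishing energy density to exact solutions.

\begin{theorem}\label{th2}
Let $g(q)=g_kq^k$ with $k\geq2$, and let $\eps>0$. Whp every target with $|p|\le p^*-\eps$ is exactly satisfiable. Moreover, whp, for every $r\geq0$ such that $ru$ is exactly satisfiable, so is every target with $|p|\le r-\eps$.
\end{theorem}

Thus the set $h(\Sph)$ of attainable targets contains a centered ball whose radius is, up to $o(1)$, the extent of $h(\Sph)$ in a fixed direction. For traps, in contrast, adapted targets do matter.

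\begin{theorem}\label{th3}
Let $g(q)=q^2/2$, $p_c=\sqrt{1/\alpha-1}$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Whp no target with $|p|\le p_c-\eps$ has a trap.
\item[(b)] Whp some target with $|p|\le p_c+\eps$ has a trap. The trap lies in a spherical cap on which $H_p\geq c$, and on whose boundary $H_p$ exceeds its value at the center by at least $c$, where $c=c(\alpha,\eps)>0$.
\item[(c)] There is $\delta=\delta(\alpha)>0$ such that whp no uniform target $ru$ with $0\le r\le p_c+\delta$ has a trap. In particular $p^*>p_c$.
\end{enumerate}
\end{theorem}

For $p_c<r<p^*$, then, whp all targets of amplitude at most $r$ are exactly satisfiable, while some of them have traps with extensive total energy and extensive barriers. At $\alpha=1/4$ we have $p_c=\sqrt3\simeq1.73$, and the replica estimate of \cite{U} for the SAT/UNSAT point is $1.87$.

\subsubsection{Related work}

The linear model was solved in \cite{FT}, and the non-linear one was solved with replicas in \cite{U}. Subag \cite{Szero} proved that the zero target is exactly satisfiable when $g'(0)=0$. Montanari and Subag \cite{MS,MS2} proved bounds on the satisfiability threshold and identified the threshold for Lipschitz algorithms. Kent-Dobias computed the average Euler characteristic of the solution set \cite{KD} and studied marginal minima \cite{KD2}. In these works the target is fixed or independent of the couplings. We know of no earlier study of the worst-case thresholds.

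Our proofs use the following earlier ideas.
\begin{itemize}
\item Chatterjee \cite{Ch} proved disorder chaos for spin glasses by extrapolating from weakly correlated samples, and deduced the existence of many nearly orthogonal low energy states. Lemma~\ref{lem:chaos} adapts his argument, with a differential inequality in the style of Lata{\l}a \cite[Sec.~1.4]{T}.
\item Subag \cite{Sland} observed that averages over nearly orthogonal replicas concentrate well enough for union bounds. Huang and Sellke \cite{HS} used this to study the speed of lower deviations of the ground state of spherical spin glasses, confirming predictions of \cite{LFD}. Proposition~\ref{prop} is a statement of this kind for the CCSP, obtained without a Parisi formula.
\item Uniform lower bounds on Hessian eigenvalues underlie the algorithms of \cite{Sfollow,MS}. Lemma~\ref{lem:curv} is a version on the exact kernel of the Jacobian, and Theorem~\ref{th3}(a) follows quickly from it. The substantial part of that theorem is (b).
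\end{itemize}

\section{Solution of the problem}\label{sec:sol}

\subsection{Gaussian tools}

We use three standard facts \cite{V,BS}. Constants $c,C,K$ are positive and independent of $N$.

First, if $\Phi$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\PP(\pm(\Phi-\E\Phi)\geq t)\le e^{-t^2/2a^2}$. The residual $F(p)$ is $\sqrt{g(1)/M}$-Lipschitz in $J$ and $1$-Lipschitz in $p$. Its law depends only on $|p|$, and we write $f(|p|)=\E F(p)$.

Second, let $\Lambda$ be the largest operator norm of the first three derivatives of $h$ on the unit ball. The usual net bound for Gaussian tensors gives $K=K(g,\alpha)$ such that $\E\Lambda^2\le K^2$, and $\Lambda\le K$ whp. Since $h(0)=0$, we have $|h|\le\Lambda$ on $\Sph$. In particular $p^*\le K$.

Third, we use the semicircle and Marchenko--Pastur laws, together with the convergence of their edges. A GOE matrix of size $n$ and off-diagonal variance $s^2$ has edges $\pm2s\sqrt n$. The singular values of an $M\times N$ standard Gaussian matrix, divided by $\sqrt N$, asymptotically fill $[1-\sqrt\alpha,1+\sqrt\alpha]$.

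\begin{lemma}\label{lem:basic}
For $0\le r'<r$ we have $f(r')\le f(r)+\sqrt{g(1)/M}$. Moreover $f(0)\to0$.
\end{lemma}

\begin{proof}
Let $x$ be a minimizer for the target $re_1$, and put $\rho=r'/r$. Replace $h_1$ by $\rho h_1+\sqrt{1-\rho^2}\,h_1'$, where $h_1'$ is an independent copy. This preserves the law of $h$. The residual of $x$ for the new map and the target $r'e_1$ is at most $F(re_1)+|h_1'(x)|$. Taking expectations proves the first claim.

For the second, fix $\tau>0$ and let $Y=\int e^{-M|h|^2/2\tau}\de\sigma$. Gaussian integration gives $\E Y=(1+g(1)/\tau)^{-M/2}$ and
\beq
\frac{\E Y^2}{(\E Y)^2}=\E_q\Big(1-\frac{g(q)^2}{(g(1)+\tau)^2}\Big)^{-M/2}\le\E_q(1-q^2)^{-M/2}\le C\:,
\eeq
where $q$ has density proportional to $(1-q^2)^{(N-3)/2}$ and we used $\alpha<1$. By the Paley--Zygmund inequality, $F(0)^2\le\tau\ln(1+g(1)/\tau)+o(1)$ with probability bounded away from zero. By concentration $f(0)^2$ obeys the same bound. Now let $\tau\to0$.
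\end{proof}

\subsection{A simple case: linear constraints}

For $g(q)=q$ the map $h$ is linear with a nontrivial kernel. So $h(\Sph)$ is a solid ellipsoid whose semi-axes are the singular values of $J/\sqrt M$. The worst target points along the shortest axis, which gives $p^\dagger=\alpha^{-1/2}-1$. A fixed direction gives the larger value $p^*=\sqrt{1/\alpha-1}$ \cite{FT,U}.

This example also shows why ordinary concentration cannot prove Theorem~\ref{th1}(a). It bounds the probability that one target is hard by $e^{-c\eps^2N}$, while an $\eps$-net of targets has of order $\eps^{-M}$ points.

\subsection{Constraints without a linear term}

In this subsection $g'(0)=0$, so that
\beq
|g(q)|\le g(1)\,q^2\qquad(|q|\le1)\:.
\label{nolin}
\eeq
Fix a target $p$ and $\beta\geq1$. Put $U(x)=\sqrt{|h(x)-p|^2+\beta^{-2}}$, and let $\mathcal G_J$ be the probability measure proportional to $e^{-\beta MU}\sigma$. Brackets denote averages over samples from such measures.

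\begin{lemma}\label{lem:chaos}
Let $J^1,J^2$ be jointly Gaussian copies of $J$ with entrywise correlation $\rho\in[0,1)$. Given these, sample $x^1\sim\mathcal G_{J^1}$ and $x^2\sim\mathcal G_{J^2}$ independently. For fixed $\beta$ and $\rho$, the quantity $\phi(\rho)=\E\langle(x^1\cdot x^2)^2\rangle$ tends to zero, uniformly in $p$.
\end{lemma}

\begin{proof}
Take further samples $x^3\sim\mathcal G_{J^1}$ and $x^4\sim\mathcal G_{J^2}$. Write $q_{ij}=x^i\cdot x^j$ and $\psi(\rho,a)=\E\langle e^{aNq_{12}^2}\rangle$ for $a>0$. The gradient of $\sqrt M\,U(x^i)$ with respect to its own couplings is $t^i=w^i\varphi(x^i)^T$, with $|w^i|\le1$. Gaussian interpolation gives
\beq
\partial_\rho\psi=\beta^2M\,\E\big\langle e^{aNq_{12}^2}\,(t^1-t^3)\cdot(t^2-t^4)\big\rangle\:.
\eeq
By Eq.~\eqref{nolin}, $|t^i\cdot t^j|\le g(1)q_{ij}^2$. The overlaps $q_{12},q_{14},q_{32},q_{34}$ have the same law. If bounded variables $Y,Y'$ have the same law, then $\E Y'e^{Y}\le\E Ye^{Y}$, as one sees by averaging $e^{Y'}\geq e^Y(1+Y'-Y)$. Hence
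\beq
\partial_\rho\psi\le C_0\,\partial_a\psi\:,\qquad C_0=4\beta^2g(1)\:.
\eeq
So $\psi(\rho,\frac14-C_0\rho)$ is nonincreasing up to $\rho_0=\min\{\frac12,\frac1{8C_0}\}$. At $\rho=0$ the points $x^1,x^2$ are independent and uniform, by rotation invariance. The even moments of $\sqrt Nq_{12}$ are then at most the Gaussian ones. Thus $\psi(\rho_0,\frac18)\le\psi(0,\frac14)\le\sqrt2$, and Jensen's inequality gives $\phi(\rho_0)\le3/N$.

Now $\phi(\rho)=\E\,\mathrm{tr}\,X(J^1)X(J^2)$, where $X(J)=\int xx^T\de\mathcal G_J$ has Frobenius norm at most one. Expanding $X$ in Hermite polynomials gives $\phi(\rho)=\sum_jc_j\rho^j$, with $c_j\geq0$ and $\sum_jc_j\le1$. Therefore $\phi(\rho)\le3\rho_0^{-m}/N+\rho^m$ for every integer $m\geq1$. Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proposition}\label{prop}
Fix $R,\eps,C>0$. For all large $N$ and every $p$ with $|p|\le R$,
\beq
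\PP\big(F(p)\geq f(|p|)+\eps\big)\le e^{-CN}\:.
\eeq
\end{proposition}

\begin{proof}
For a fixed integer $n$, define
\beq
F_n=\min\Big\{\frac1n\sum_{a=1}^n|h(x^a)-p|\ :\ x^a\in\Sph,\quad(x^a\cdot x^b)^2\le\frac1n\ \text{ for }a\neq b\Big\}\:.
\eeq
For $N\geq n$ we have $F(p)\le F_n\le\Lambda+R$. For admissible points and vectors $|w^a|\le1$, Eq.~\eqref{nolin} gives
\beq
\Big\|\frac1n\sum_aw^a\varphi(x^a)^T\Big\|_F^2\le\frac1{n^2}\sum_{a,b}|g(x^a\cdot x^b)|\le\frac{2g(1)}n\:.
\eeq
Since $|y|=\max_{|w|\le1}w\cdot y$, it follows that $F_n$ is $\sqrt{2g(1)/(nM)}$-Lipschitz in $J$. Hence
\beq
\PP\big(F_n\geq\E F_n+\eps/2\big)\le\exp\Big(-\frac{nM\eps^2}{16g(1)}\Big)\:.
\eeq
Choose $n$ so that this is at most $e^{-CN}$. It remains to prove that $\E F_n\le f(|p|)+\eps/2$ for large $N$.

A cap of Euclidean radius $1/\beta$ has measure at least $(3\beta)^{-N}$. Using Jensen's inequality, and then restricting the integral to such a cap around a minimizer, we get
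\beq
\langle U\rangle\le-\frac1{\beta M}\ln\int e^{-\beta MU}\de\sigma\le F(p)+\frac{1+\Lambda}\beta+\frac{N\ln(3\beta)}{M\beta}\:.
\eeq
Let $J^a=\sqrt\rho\,J+\sqrt{1-\rho}\,G^a$, where the $G^a$ are independent copies of $J$, and sample $x^a\sim\mathcal G_{J^a}$. The entries of $J-J^a$ are independent with variance $2-2\sqrt\rho$. So, for the original map $h$,
\beq
\E|h(x^a)-p|\le\E\langle U\rangle+K\sqrt{2-2\sqrt\rho}\le f(|p|)+\eps/4\:,
\eeq
once we fix $\beta$ large and $\rho<1$ close to one. The $J^a$ have pairwise correlation $\rho$. By Lemma~\ref{lem:chaos}, the points $x^a$ are admissible except on an event of probability at most $n^3\phi(\rho)\to0$. By the Cauchy--Schwarz inequality and $F_n\le\Lambda+R$, this event contributes $o(1)$ to $\E F_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}(a)]
Fix $r$ and $\eps$. The ball $|p|\le r$ has an $\eps$-net with at most $(1+2r/\eps)^M$ points. Proposition~\ref{prop}, a union bound and Lemma~\ref{lem:basic} give $\max_{|p|\le r}F(p)\le f(r)+3\eps$ whp. By concentration $F(ru)\geq f(r)-\eps$ whp. Both terms in Eq.~\eqref{worst} are $1$-Lipschitz in $r$, so a finite grid of values of $r$ completes the proof.
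\end{proof}

\subsection{Exact solutions in the SAT/liquid phase}

The Jacobian $Dh$ can be degenerate at an approximate solution, so we correct the residual at second order. The next lemma, proved in Appendix~\ref{app:curv}, provides the necessary directions.

\begin{lemma}\label{lem:curv}
Let $g''(1)>0$ and $\ell<\ell_*:=2\sqrt{g''(1)(1/\alpha-1)}$. Whp, for every $x\in\Sph$ and every unit $\omega\in\R^M$, there is a unit vector $v\perp x$ with
\beq
Dh(x)v=0\:,\qquad\omega\cdot D^2h(x)[v,v]>\ell\:.
\eeq
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th2}]
Work on the event of Lemma~\ref{lem:curv} with $\ell=\ell_*/2$. By homogeneity its conclusion holds at every $x\neq0$, with $\ell|x|^{k-2}$ in place of $\ell$. Put $\kappa=2^{1-k}\ell$ and let $0<\eta\le\kappa/4$.

\emph{Step 1: if $F(p)\le\eta$, then $h(x)=p$ for some $x$ with $|x|\le1+\sqrt{\eta/\kappa}$.} Take $x_0\in\Sph$ with $|h(x_0)-p|\le\eta$, and let $x$ minimize $|h(x)-p|+\kappa|x-x_0|^2$ over $\R^N$. Then $|x-x_0|^2\le\eta/\kappa$, so $|x|\geq1/2$. If $h(x)\neq p$, apply the lemma with $\omega=(p-h(x))/|p-h(x)|$. The second derivative of the minimized function along $v$ is strictly less than $-\ell2^{2-k}+2\kappa=0$, a contradiction.

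\emph{Step 2: if $h(x)=p\neq0$ has a solution in the closed unit ball, it has one on $\Sph$.} Let $x_*$ be a solution of largest norm in the ball, and suppose that $|x_*|<1$. Let $x_n$ minimize
\beq
n|h(x)-p|^2-|x|^2+|x-x_*|^4
\eeq
over the ball. Every limit point $\bar x$ of the $x_n$ is a solution with $|\bar x|^2\geq|x_*|^2+|\bar x-x_*|^4$. Hence $x_n\to x_*$, and for large $n$ the point $x_n$ is interior and nonzero. Apply the lemma at $x_n$, with $\omega$ along $p-h(x_n)$, or with any $\omega$ if this vector vanishes. Along $v$, the three terms have second derivatives $\le0$, $-2$ and $o(1)$. This contradicts minimality.

Suppose now that $\max_{|p|\le r}F(p)\le\eta$ with $0<r\le K$, and put $a=(1+\sqrt{\eta/\kappa})^k$. If $0<|p|\le r/a$, apply Step 1 to $ap$, divide the solution by $a^{1/k}$, and apply Step 2. This shows that $p\in h(\Sph)$. The set $h(\Sph)$ is closed, so it contains $0$ too. For small $\eta$ we have $r/a\geq r-\eps/2$.

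By Theorem~\ref{th1}(a), whp the hypothesis of the last paragraph holds for every $r>0$ with $F(ru)=0$, and also for $r=p^*-\eps/2$ if this number is positive. This proves both assertions.
\end{proof}

\subsection{The effect of a linear term}

We now prove Theorem~\ref{th1}(b), so let $g_1=g'(0)>0$. The idea is that a suitable choice of target has the same effect as weakening the linear term of the one constraint that carries the target.

Write $h^\perp=(h_2,\ldots,h_M)$ and $Z=\{x\in\Sph:|h^\perp(x)|\le\eta\}$. By Lemma~\ref{lem:basic}, $Z$ is nonempty whp for every $\eta>0$. For $0<b\le1$ let
\beq
g^{(b)}(q)=g(q)-(1-b^2)g_1q\:.
\eeq
Let $w_b(Z)$ be the expected maximum over $Z$, given $h^\perp$, of an independent centered Gaussian function with covariance $g^{(b)}/M$.

\begin{lemma}\label{lem:width}
Let $r>0$. If $w_1(Z)\geq r$ whp for every sufficiently small $\eta>0$, then $p^*\geq r$.
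\end{lemma}

\begin{proof}
Condition on $h^\perp$ and put $\rho=r/w_1(Z)$. Represent $h_1$ as $\rho h'+\sqrt{1-\rho^2}\,h''$, with independent copies $h',h''$. At a maximizer of $h'$ over $Z$ we have $h'=w_1(Z)+o(1)$ by concentration, and $h''=o(1)$ by independence. So $F(re_1)\le2\eta$ whp.
\end{proof}

\paragraph*{Lower bound on $p^*$.}
We use Gordon's escape theorem \cite{G}. Let $Z\subset\Sph$ be closed, and put $w=\E\max_{x\in Z}\xi\cdot x$ for a standard Gaussian vector $\xi$. If $w<\sqrt{m-1}$, the theorem says that a uniform random subspace of codimension $m$ meets $Z$ with probability at most $3.5\exp(-(\sqrt{m-1}-w)^2/18)$.

Fix $\alpha'\in(\alpha,1)$ and an independent random subspace of dimension $\lceil\alpha'N\rceil$. Lemma~\ref{lem:basic}, applied inside this subspace, shows that it meets our set $Z$ whp. Hence $w\geq\sqrt{(1-\alpha')N}-o(\sqrt N)$ whp. Averaging out the non-linear terms, Jensen's inequality gives $w_1(Z)\geq\sqrt{g_1/M}\,w$. Applying Lemma~\ref{lem:width} and letting $\alpha'\downarrow\alpha$, we obtain $p^*\geq\sqrt{g_1(1/\alpha-1)}$.

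\paragraph*{Construction of a hard target.}
Write $h(x)=\sqrt{g_1/M}\,\Xi x+\tilde h(x)$, where $\Xi$ is an $M\times N$ standard Gaussian matrix independent of $\tilde h$. Fix $b>0$ with $1-\sqrt\alpha<b^2<1$, and let $\Xi_b$ be $\Xi$ with its first row multiplied by $b$.

A single population eigenvalue $b^2\in(1-\sqrt\alpha,1)$ creates no outlier in a sample covariance matrix: the smallest eigenvalue of $\Xi_b\Xi_b^T/N$ tends to $(1-\sqrt\alpha)^2$ \cite[Theorem~1.1]{BaS}. Also, $\Xi^T\Xi-\Xi_b^T\Xi_b$ is positive semidefinite of rank one, so the singular values of the two matrices interlace. The gaps between those of $\Xi$ are $o(\sqrt N)$. The two ordered lists of $M$ singular values therefore differ by $o(\sqrt N)$, uniformly.

Singular value decomposition now gives orthogonal matrices $O_1,O_2$, depending only on $\Xi$, with
\beq
\|O_1\Xi O_2-\Xi_b\|_{\rm op}=o(\sqrt N)\quad\text{in probability}.
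\eeq
The map $x\mapsto O_1\tilde h(O_2x)$ has the law of $\tilde h$ and is independent of $\Xi$. Thus $O_1h(O_2x)$ is within $o(1)$, uniformly on $\Sph$, of a Gaussian map $h^{(b)}$ with independent components. Its first component has covariance $g^{(b)}/M$ and the others have covariance $g/M$. Our target is $rO_1^Te_1$, and
\beq
F(rO_1^Te_1)=\min_{\Sph}|h^{(b)}-re_1|+o(1)\:.
\eeq

If $p^\dagger=0$, Eq.~\eqref{gap} is trivial. Otherwise take $0<r<p^\dagger$, so that the left side tends to zero. The last $M-1$ components of $h^{(b)}$ have the law of $h^\perp$. Concentration of the maximum of the first component then shows that $w_b(Z)\geq r-2\eta$ whp.

On $[-1,1]$ we have $g(1)-g(q)\le g'(1)(1-q)$. Consequently
\beq
g^{(b)}(1)-g^{(b)}(q)\le\kappa_b^2\,\big(g(1)-g(q)\big)\:,\qquad\kappa_b^2=1-(1-b^2)\frac{g_1}{g'(1)}\:.
\eeq
The Sudakov--Fernique inequality \cite{V} states that a centered Gaussian process with smaller increment variances has a smaller expected maximum. It gives $w_b(Z)\le\kappa_bw_1(Z)$. So $w_1(Z)\geq(r-2\eta)/\kappa_b$ whp, and Lemma~\ref{lem:width} implies $p^*\geq r/\kappa_b$. Letting $r\uparrow p^\dagger$ and $b^2\downarrow1-\sqrt\alpha$ proves Eq.~\eqref{gap}, and completes the proof of Theorem~\ref{th1}.

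\subsection{Metastable solids in the quadratic model}

Let $g(q)=q^2/2$. Then $h_\mu(x)=x^TA^\mu x$, where the $A^\mu$ are independent GOE matrices with off-diagonal variance $1/(4M)$. Write
\beq
W_\omega=\sum_\mu\omega_\mu A^\mu\:,\qquad B_xv=(x^TA^\mu v)_{\mu\le M}=\tfrac12Dh(x)v\:.
\eeq
For a unit vector $v\perp x$ and $y=\sqrt{1-t^2}\,x+tv$, we have
\beq
\Delta:=h(y)-h(x)=2t\sqrt{1-t^2}\,B_xv+t^2\big(h(v)-h(x)\big)\:.
\label{Delta}
\eeq
We work on the event $\Lambda\le K$.

\begin{proof}[Proof of Theorem~\ref{th3}(a)]
Here $\ell_*=2p_c$, and we apply Lemma~\ref{lem:curv} with $\ell=2(p_c-\delta)$. Let $x$ be a trap for $p$, and write $p-h(x)=d\,\omega$ with $d>0$ and $|\omega|=1$. For the vector $v$ given by the lemma, Eq.~\eqref{Delta} yields
\beq
H_p(y)-H_p(x)=-d\,t^2\big(v^TW_\omega v-\omega\cdot h(x)\big)+O(t^4)\:.
\eeq
Hence, for every $\delta>0$, whp every trap of every target satisfies
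\beq
\omega\cdot p-d=\omega\cdot h(x)>p_c-\delta\:.
\label{trap}
\eeq
In particular $|p|>p_c-\delta$.
\end{proof}

For part (b) we need a stable configuration at which $h(x)$ is almost parallel to $\omega$, so that nothing is lost in the last step. It is provided by the next lemma, proved in Appendix~\ref{app:second}.

\begin{lemma}\label{lem:stress}
Let $p_c<\lambda\le\sqrt{p_c^2+1/3}$. There are $\gamma,L>0$ such that, for every $\eta>0$, whp there exist $x\in\Sph$ and a unit vector $\omega$ with
\beq
|W_\omega x-\lambda x|\le\eta\:,\qquad|h(x)-\lambda\omega|\le\eta\:,
\label{crit}
\eeq
\beq
v^TW_\omega v\le\lambda-\gamma+L|B_xv|^2\quad\text{for all unit }v\perp x\:.
\label{stab}
\eeq
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th3}(b)]
Take $\lambda\le p_c+\eps/3$ in Lemma~\ref{lem:stress}, and increase $L$ so that $1/(2L)\le\eps/3$. Put
\beq
t_0^2=\min\Big\{\frac12,\frac\gamma{8LK^2}\Big\}\:,\qquad\eta=\min\Big\{\frac\eps3,\frac{\gamma t_0}{12},\frac1{24L}\Big\}\:,\qquad p=h(x)+\frac\omega{2L}\:.
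\eeq
Then $|p|\le p_c+\eps$, and
\beq
H_p(y)=\frac1{8L^2}-\frac{\Phi(y)}{2L}\:,\qquad\Phi(y)=\omega\cdot\Delta-L|\Delta|^2\:.
\eeq
Consider the cap $0\le t\le t_0$. There, Eqs.~\eqref{Delta}, \eqref{crit} and \eqref{stab} give $\omega\cdot\Delta\le3\eta t-\gamma t^2+Lt^2|B_xv|^2$. Eq.~\eqref{Delta} also gives $\sqrt2\,t|B_xv|\le|\Delta|+2Kt^2$, so $t^2|B_xv|^2\le|\Delta|^2+4K^2t^4$. Therefore
\beq
\Phi(y)\le3\eta t-\gamma t^2+4LK^2t^4\le3\eta t-\tfrac12\gamma t^2\:.
\eeq
On the whole cap $\Phi\le1/(8L)$, so $H_p\geq1/(16L^2)$. On its boundary $\Phi\le-\gamma t_0^2/4$, while $\Phi(x)=0$. The minimum of $H_p$ over the cap is thus attained in the interior, and it is a trap with the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}(c)]
By rotation invariance we may replace $u$ by $e_1$. The constants below do not depend on $\delta$. Suppose that $x$ is a trap for $re_1$, with $0\le r\le p_c+\delta$. Eq.~\eqref{trap} gives
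\beq
d\le2\delta\:,\qquad|\omega-e_1|\le C\sqrt\delta\:,\qquad|\omega\cdot h(x)-p_c|\le\delta\:.
\eeq
Stationarity reads $W_\omega x=(\omega\cdot h(x))\,x$. Hence $|A^1x-p_cx|\le C\sqrt\delta$, and also $|h^\perp(x)|\le d\le2\delta$.

Let $V$ be the spectral subspace of $A^1$ for the eigenvalues within $\delta^{1/4}$ of $p_c$. The point $x$ is within $C\delta^{1/4}$ of $V$. So, for small $\delta$, some $y\in V\cap\Sph$ has $|h^\perp(y)|\le C\delta^{1/4}$.

On the other hand, $V$ is independent of $h^\perp$, and $\dim V\le C\delta^{1/4}N$ whp. For a fixed unit $y$ we have $\PP(|h^\perp(y)|\le\frac12)\le e^{-cN}$, since $2M|h^\perp(y)|^2$ is chi-squared with $M-1$ degrees of freedom. The sphere $V\cap\Sph$ has a $1/(4K)$-net with at most $(1+8K)^{\dim V}$ points. For small $\delta$, a union bound gives $|h^\perp|\geq\frac14$ on $V\cap\Sph$ whp. This is a contradiction.

Finally, in the absence of traps the global minimum of the energy is zero. So $p^*\geq p_c+\delta$.
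\end{proof}

\section{Discussion and Conclusions}

Without a linear term, the uniform target of \cite{U} is already asymptotically the hardest target of its amplitude. Each target has many nearly orthogonal approximate ground states, which depend on nearly independent parts of the disorder. The probability of spoiling all of them is smaller than any exponential in $N$, and there are only exponentially many distinguishable targets. Spin inversion symmetry plays no role, since the result covers $g(q)=q^2+q^3$.

It is suggested in \cite{U} that the landscape should change little under the perturbation $g(q)=q^2/2+\eps q$. That expectation concerns the uniform target, and we do not contradict it. The equality of the two thresholds, however, is lost for every $\eps>0$. Even at $\eps=0$, adapted targets create traps before the uniform target does.

We have not determined $p^\dagger$ when linear and non-linear terms coexist, and Eq.~\eqref{gap} is not sharp in the linear case. Our passage to exact solutions uses homogeneity. All results concern the mean field model. It would be interesting to know whether a fluid vertex model can be made rigid by rearranging its target perimeters at fixed mean and variance.

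\appendix

\section{Curvature on the kernel of the Jacobian}\label{app:curv}

We prove Lemma~\ref{lem:curv}. Put $Q=\nabla^2(\omega\cdot h)(x)$, $B=Dh(x)$ and
\beq
\mathcal K(x,\omega)=\begin{pmatrix}Q-\ell I&B^T\\B&0\end{pmatrix}\:.
\eeq
It suffices to show that whp $\mathcal K$ has at least $M+2$ positive eigenvalues for all $(x,\omega)$. Indeed, its positive eigenspace then contains a nonzero vector $(v,y)$ obeying the $M+1$ conditions $Bv=0$ and $v\perp x$. On this vector the quadratic form equals $v^T(Q-\ell I)v$, which is therefore positive.

Fix $(x,\omega)$. The restriction of $B$ to $x^\perp$ has independent Gaussian entries of variance $g'(1)/M$. The compression of $Q$ to $x^\perp$ is an independent GOE matrix with off-diagonal variance $g''(1)/M$. So the compression of $Q$ to $x^\perp\cap\ker B$ is a GOE matrix of size $N-1-M$, with limiting upper edge $\ell_*$. Whp, therefore:
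\begin{itemize}
\item $Q-\ell I\geq c$ as a quadratic form on a subspace $V\subset\ker B$ of dimension at least $cN$;
\item $B$ has a right inverse $B^+$ of norm at most $C$, and $\|Q\|_{\rm op}\le K$.
\end{itemize}
For $v\in V$ and $y\in\R^M$, the quadratic form of $\mathcal K$ at $(v+\tau B^+y,y)$ is at least
\beq
c|v|^2-C\tau|v||y|+(2\tau-C\tau^2)|y|^2\:.
\eeq
Fixing $\tau$ small, we find $\kappa>0$ such that whp $\mathcal K$ has at least $M+cN$ eigenvalues above $3\kappa$.

Let $\chi$ be zero below $2\kappa$, one above $3\kappa$, and linear in between. By the Hoffman--Wielandt inequality, $\mathrm{tr}\,\chi(\mathcal K)$ is $C\sqrt N$-Lipschitz in $\mathcal K$ for the Frobenius norm. The matrix $\mathcal K$ is $C/\sqrt N$-Lipschitz in $J$. Thus $\mathrm{tr}\,\chi(\mathcal K)$ is a $C$-Lipschitz function of $J$ that is at least $M+cN$ whp. By concentration, it is less than $M+2$ with probability at most $e^{-c'N^2}$.

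On the event $\Lambda\le K$, the map $(x,\omega)\mapsto\mathcal K$ is $C$-Lipschitz in operator norm. Take a net of pairs $(x,\omega)$ with mesh $\kappa/C$ and $e^{O(N)}$ points. Whp there are at least $M+2$ eigenvalues above $2\kappa$ at every point of the net, hence at least $M+2$ above $\kappa$ everywhere. \qed

\section{A second moment argument for stable configurations}\label{app:second}

We prove Lemma~\ref{lem:stress}. Regard $A=(A^\mu)$ as a Gaussian vector in $\R^M\otimes\mathrm{Sym}_N$ with the Frobenius norm. Its variance is $1/(2M)$ in every unit direction.

\paragraph*{The planted law.}
For unit $x,\omega$, let $\Pi$ be the orthogonal projection onto the span of the tensors
\beq
T=\omega\otimes xx^T\:,\qquad a\otimes xx^T\quad(a\perp\omega)\:,\qquad\omega\otimes\frac{xb^T+bx^T}{\sqrt2}\quad(b\perp x)\:.
\label{basis}
\eeq
The corresponding coordinates of $A$ are $\omega\cdot h(x)$, $a\cdot h(x)$ and $\sqrt2\,b^TW_\omega x$. Fix $\theta\in(0,1)$ and let
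\beq
Y=\sqrt\theta\,\Pi A+\sqrt{1-\theta}\,\Pi A'\:,
\eeq
where $A'$ is an independent copy of $A$. Let $\nu_{x,\omega}$ be the law of $A$ given $Y=\lambda T$. Under this law $\Pi A$ has mean $\sqrt\theta\lambda T$ and its covariance is multiplied by $1-\theta$, while $(I-\Pi)A$ is unchanged. For $\theta$ close enough to one, Eq.~\eqref{crit} therefore holds whp under $\nu_{x,\omega}$, with $\eta/2$ in place of $\eta$.

Let $B':x^\perp\to\omega^\perp$ be the compression of $B_x$. This matrix and the compression of $W_\omega$ to $x^\perp$ are functions of $(I-\Pi)A$. They are an independent Gaussian matrix and GOE matrix, whose laws do not depend on $\theta$. The kernel of $B'$ has dimension $N-M$, and the top eigenvalue of $W_\omega$ on it tends to $p_c$. The nonzero singular values of $B'$ are bounded below whp, so each $v\perp x$ is within $C|B_xv|$ of this kernel. With $\gamma=(\lambda-p_c)/4$ we obtain, whp and for all unit $v\perp x$,
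\beq
v^TW_\omega v\le\lambda-3\gamma+C|B_xv|\le\lambda-2\gamma+\tfrac L2|B_xv|^2\:,
\label{stab2}
\eeq
where $L=C^2/(2\gamma)$ does not depend on $\theta$ or $\eta$.

Let $\mathcal A$ be the set of tensors for which some pair $(x,\omega)$ satisfies Eq.~\eqref{crit} with $\eta/2$ and the outer inequality in Eq.~\eqref{stab2}. Let $\mathcal L_{x,\omega}$ be the density of $\nu_{x,\omega}$ with respect to the law of $A$, and let $\mathcal L$ be its average over uniform $x,\omega$. We have shown that $\E[\mathcal L\,1_{\mathcal A}]\to1$. We prove below that
\beq
\E\mathcal L^2\le C_\theta N\:.
\label{chi2}
\eeq
The Cauchy--Schwarz inequality then gives $\PP(\mathcal A)\geq c/N$. By concentration, the Frobenius distance from $A$ to $\mathcal A$ tends to zero in probability. A perturbation of Frobenius norm $o(1)$ changes $h(x)$, $W_\omega$ and $B_x$ by $o(1)$ in norm. Eqs.~\eqref{crit} and \eqref{stab} follow.

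\paragraph*{The two-point function.}
Take two pairs, with $q=x\cdot x'$ and $s=\omega\cdot\omega'$ in $(-1,1)$, and form $Y,Y'$ with independent noises. By Bayes' formula, $\E\mathcal L_{x,\omega}\mathcal L_{x',\omega'}$ is the joint density of $(Y,Y')$ at $(\lambda T,\lambda T')$, divided by the product of the marginal densities.

In Eq.~\eqref{basis}, the $M-2$ directions $a\perp\omega,\omega'$ give independent pairs of coordinates with correlation $\theta q^2$. The $N-2$ directions $b\perp x,x'$ give independent pairs with correlation $\zeta q$, where $\zeta=\theta s$. Six coordinates remain, independent of these, with a correlation matrix $\Sigma\geq(1-\theta)I$. If $e$ is the indicator vector of the two coordinates along $T,T'$, then
\beq
\E\mathcal L_{x,\omega}\mathcal L_{x',\omega'}=(1-\zeta^2q^2)^{-\frac{N-2}2}(1-\theta^2q^4)^{-\frac{M-2}2}(\det\Sigma)^{-\frac12}\,e^{M\lambda^2(2-e^T\Sigma^{-1}e)}\:.
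\eeq

Since $e^T\Sigma^{-1}e=\max_y(2e\cdot y-y^T\Sigma y)$, deleting coordinates can only decrease this quantity. We keep those along $T,T'$ and those given by $b=(x'-qx)/\bar q$ and $b'=(x-qx')/\bar q$, where $\bar q=\sqrt{1-q^2}$. The cross-correlation between the two retained pairs is $\zeta P$, with
\beq
P=\begin{pmatrix}q^2&\sqrt2\,q\bar q\\\sqrt2\,q\bar q&1-2q^2\end{pmatrix}\:,\qquad\det(I+\zeta P)=(1+\zeta)(1-\zeta q^2)\:.
\eeq
Hence
\beq
2-e^T\Sigma^{-1}e\le2-2\big[(I+\zeta P)^{-1}\big]_{11}=\frac{2\zeta(1-\zeta)q^2}{(1+\zeta)(1-\zeta q^2)}=:\Gamma\:.
\eeq

\paragraph*{Integration over the overlaps.}
Define $z\geq0$ by $1+z=(1-\zeta^2q^2)/(1-q^2)$. The joint density of $(q,s)$ is at most $CN(1-q^2)^{(N-3)/2}(1-s^2)^{(M-3)/2}$, and
\beq
\frac{1-s^2}{1-\theta^2q^4}\le\frac{1-\zeta^2q^2}{1-q^4}=\frac{1+z}{1+q^2}\:.
\eeq
It follows that
\beq
\E\mathcal L^2\le C_\theta N\int_{-1}^1\!\int_{-1}^1(1+z)^{-\frac{N-M}2}(1+q^2)^{-\frac{M-3}2}\,e^{M\lambda^2\Gamma}\,\de q\,\de s\:.
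\label{integral}
\eeq
If $\zeta\le0$, then $\Gamma\le0$ and the integrand is at most one. For $0<\zeta<1$ we have the two bounds
\beq
\Gamma\le q^2\le\frac{\ln(1+q^2)}{\ln2}\:,\qquad
\Gamma\le\frac{(1-\zeta^2)q^2}{2-(1+\zeta^2)q^2}=\frac z{2+z}\le\frac12\ln(1+z)\:.
\eeq
The first uses $2\zeta\le1+\zeta$ and $1-\zeta\le1-\zeta q^2$. The second follows from the identity
\beq
(1+\zeta)^2(1-\zeta q^2)-2\zeta\big(2-(1+\zeta^2)q^2\big)=(1-\zeta)^2(1+\zeta q^2)\geq0\:.
\eeq
So the integrand in Eq.~\eqref{integral} is at most one whenever $M\lambda^2\le N-M+\frac{\ln2}2(M-3)$. This holds for large $N$, because $(N-M)/M\to p_c^2$ and $\frac13<\frac{\ln2}2$. This proves Eq.~\eqref{chi2}. \qed

\end{document}
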